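\documentclass[notitlepage,aps,nofootinbib,onecolumn,prl]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{All-Pay Auctions with Small Forfeits and Many Prizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An object of common value is awarded to one of $n$ risk-neutral bidders, with winning probabilities (prizes) that depend only on the ranks of the bids. The winner pays her bid, and each loser forfeits a fraction $\beta\in[0,1]$ of hers. The value lies in $[0,1]$ and has a fixed mean $p\in(0,1)$. We ask what share of $p$ the seller can guarantee as revenue over all common-prior information structures and all their equilibria. As $n\beta\to\infty$, the best guarantee falls short of one by $(1+o(1))\ln(1/p)/\ln(n\beta)$, and this is attained by nearly harmonic prizes that do not depend on $p$. The guarantee can tend to one if and only if $n\beta\to\infty$. Thus some forfeit is indispensable, but a vanishingly small one is enough. Among convex prize schedules, we identify exactly those whose guarantee tends to one.

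\vspace{5mm}
\noindent
\textit{Keywords:} All-pay Auction, Forfeits, Rent Dissipation, Revenue Guarantee, Prize Design
\end{abstract}

\maketitle

\section{1.~Introduction}

Many competitions are decided by rank alone. Firms that lobby for a license, teams that enter a research tournament, and bidders at an auction are placed in order, and the rewards follow that order. Such competitions differ in how the rewards are spread over the ranks, and in how much the losers must pay. In a first-price auction the losers pay nothing, while in an all-pay auction they lose their whole bid. A basic question in either case is whether competition drives total payments up to the value of what is at stake. A seller calls this full surplus extraction, and in the study of rent seeking it is called full rent dissipation.

When the value is common and publicly known, the answer is well understood. Baye, Kovenock \& de Vries \cite{BKV} characterized the equilibria of the all-pay auction, which then dissipate the whole rent. Barut \& Kovenock \cite{Barut} treated several prizes, where the same holds if the last prize is zero. With private information, the classic results each concern a specified model of what the bidders know. Moldovanu \& Sela \cite{MS} showed that a single prize maximizes total effort when abilities are independent and costs are linear. In the affiliated model of Milgrom \& Weber \cite{MW}, Krishna \& Morgan \cite{KM} gave conditions under which the all-pay auction raises at least as much as the first-price auction.

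In the same model, Kang \& Unwin \cite{KU} studied auctions in which losers forfeit a fraction $\beta$ of their bids. They closed by asking how partial, rank-dependent forfeits affect rent dissipation when there are several prizes. We take up this question for a common value, using the natural extension of their forfeit rule to several prizes. Since a seller rarely knows how the bidders are informed, we look for conclusions that hold for every information structure. This is demanding: Pavlov \cite{Pavlov} showed that with three or more bidders, correlated signals can leave rents in an all-pay auction even when the value is known.

The closest earlier work is on revenue guarantees. Bergemann, Brooks \& Morris \cite{BBM17} found the lowest revenue of the first-price auction over all information structures. For an uncertain common value, it stays bounded away from the full surplus however many bidders there are. They also showed that second-price and English auctions guarantee no more \cite{BBM19}. Du \cite{Du} constructed mechanisms whose guarantee does tend to the full surplus, and Brooks \& Du \cite{BD} found the optimal ones, with a loss of order $n^{-1/2}$. In these mechanisms the allocation depends on the sizes of the bids, and the payment rule is designed using information about the value distribution. They therefore leave open what can be guaranteed with ranks and forfeits. See also Zhang \cite{Zhang} for guarantees under a weaker solution concept, and Ryvkin \& Wu \cite{RW} for prizes that are robust to unknown effort costs.

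Our main result answers this question asymptotically, including the leading constant. Let the value lie in $[0,1]$ with a fixed mean $p\in(0,1)$, and let there be $n$ risk-neutral bidders. As $n\beta\to\infty$, the largest share of $p$ that any prize schedule guarantees is
\[
1-(1+o(1))\,\frac{\ln(1/p)}{\ln(n\beta)} .
\]
If $n\beta$ stays bounded, the share stays bounded away from one. In particular, without forfeits no prize schedule comes close to guaranteeing the full surplus. The asymptotically optimal prizes that we construct are proportional to $1/k$ at rank $k$, with corrections at the two ends.

Section 2 sets out the model. In Section 3 we prove the guarantee for nearly harmonic prizes, and extend it to exponential forfeits. In Section 4 we construct equilibria that limit every prize schedule, which gives the main result, Theorem 3. Section 5 determines which convex schedules guarantee full dissipation in the limit, and Section 6 discusses what remains open. Proofs that are sketched in the text are given in full in the appendices.

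\section{2.~Background: Ranked Prizes and Revenue Guarantees}

There are $n\ge2$ bidders and one object, which is worth $V\in[0,1]$ to each of them, where $E[V]=p\in(0,1)$. We write $\lambda=\ln(1/p)$. A \emph{prize schedule} is a vector $w_1\ge\dots\ge w_n\ge0$ with $\sum_k w_k=1$. We set $w_{n+1}=w_n$ and denote the gaps between prizes by $d_k=w_k-w_{k+1}$.

The bidders simultaneously submit bids $b_i\ge0$. These are ranked from highest to lowest, with ties broken by an independent, uniformly random order. The bidder of rank $k$ receives the object with probability $w_k$. The winner pays her bid, and every loser pays $\beta$ times hers, where $\beta\in[0,1]$. If $q_i$ is the prize attached to the rank of bidder $i$, her expected payoff given the ranking and the value is
\begin{equation}
W_i=q_iV-h(q_i)\,b_i,\qquad h(q)=\beta+(1-\beta)q .
\end{equation}
Equivalently, rank $k$ receives a share $w_k$ of a divisible object and pays the fraction $h(w_k)$ of her bid. For $w_1=1$ this is the fractional forfeit auction of \cite{KU}, up to the treatment of ties. For $\beta=1$ it is the all-pay auction with several prizes of \cite{Barut}.

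An \emph{information structure} is any joint distribution of $V$ and signals $X_1,\dots,X_n$. It is common knowledge, and bidder $i$ observes $X_i$. We assume neither symmetry nor affiliation, and we allow all Bayes--Nash equilibria, including mixed and asymmetric ones. Let $R$ be the expected revenue. The \emph{guarantee} of an auction, and the best guarantee, are
\[
G(w,\beta,p)=\inf \frac{R}{p},\qquad G^*(n,\beta,p)=\sup_w G(w,\beta,p).
\]
The infimum is over all pairs consisting of an information structure with $E[V]=p$ and one of its equilibria, that is, over Bayes correlated equilibria \cite{BM}. We do not claim that every information structure has an equilibrium; Section 4 shows that such pairs exist for every auction. By rescaling, the results apply to any bounded nonnegative value, with $p$ the ratio of its mean to its upper bound.

For $\beta>0$, call $c_i=\beta b_i$ the \emph{stake} of bidder $i$, and put $\eta=w_1/\beta$. Whatever the others bid,
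\begin{equation}\label{stake}
c_i\ \le\ h(q_i)b_i\ \le\ (1+\eta)c_i .
\end{equation}
In a given equilibrium, let $y_1\ge\dots\ge y_n$ be the stakes in rank order and let $S=E\sum_k y_k$. A bidder who changes her stake to $t$ obtains a prize of at least
\[
\varphi(t)=w_{1+\#\{k:\ y_k\ge t\}} .
\]
Finally, let $Q$ be the probability measure that weights outcomes by value, so that $E_Q[\,\cdot\,]=E[V\,\cdot\,]/p$. Our lower bounds on revenue use only the following facts.

\begin{lemma}\label{basic}
Let $\beta>0$. Every equilibrium has the following properties.

(i) Suppose that whenever $c_i$ lies in a Borel set $B$, bidder $i$ replaces it by a stake $c_i'$ of finite mean, chosen using $c_i$ and independent randomness, and obtains the prize $q_i'$. Then
\[
E\big[\one_{c_i\in B}\,V(q_i'-q_i)\big]\le E\big[\one_{c_i\in B}\,((1+\eta)c_i'-c_i)\big].
\]

(ii) $S\le R\le p$, and $E_Q\sum_k y_k^\gamma\le\sum_k w_k^\gamma$ for every $\gamma\ge1$.

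(iii) $E_Q\,\varphi(t)\le(1+\eta)t/p+1/n$ for every $t>0$.
\end{lemma}

\begin{proof}
Part (i) is the equilibrium condition combined with eq.~\eqref{stake}. A zero bid gives a nonnegative payoff, so $S\le R\le p$ and $c_i\le E[Vq_i\mid c_i]$. Since $V\le1$, Jensen's inequality gives
\[
p\,E_Q\sum_i c_i^\gamma\le E\sum_i c_i^\gamma\le E\sum_i(Vq_i)^\gamma\le p\sum_k w_k^\gamma .
\]
For (iii), take $B=[0,\infty)$ and $c_i'=t$ in (i), and average over $i$ using $\sum_i q_i=1$.
\end{proof}

\section{3.~Auctions with Harmonic Prizes}

We begin with a heuristic for the all-pay case $\beta=1$. Suppose each bidder considers multiplying her stake by $1+\epsilon$. Summed over the bidders, the expected cost is $\epsilon S$, and the gain in prizes is roughly $\epsilon\sum_k d_k/\ln(y_k/y_{k+1})$. Since the change is unprofitable, the Cauchy--Schwarz inequality suggests
\[
\frac{S}{p}\ \gtrsim\ \frac{\big(\sum_k\sqrt{d_k}\big)^2}{E_Q\ln(y_1/y_n)} .
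\]
Revenue can thus be low only if the stakes are widely spread. However, the highest stake is at most $w_1$, and a low stake cannot be far below $p$ times its prize, or an uninformed bidder would outbid it. For $w_k\propto1/k$ the numerator is about $\ln n$ and the denominator is at most about $\ln n+\lambda$.

Two corrections are needed. The top prizes must be small compared with $\beta$, so that eq.~\eqref{stake} is nearly an equality. The bottom prizes will decay geometrically, which makes the bound on low stakes sharp. Let $L=\ln(n\beta)$ be large, put $K=\lceil L^4/\beta\rceil$ and $M=\lfloor n/L^3\rfloor$, and define
\begin{equation}\label{sched}
w_k=\frac{f(K+k-1)}{H},\qquad
f(i)=\begin{cases}1/i & i\le M,\\[2pt] M^{-1}(1+1/M)^{M-i} & i\ge M,\end{cases}
\end{equation}
where $H$ is chosen so that the prizes sum to one. This schedule depends only on $n$ and $\beta$.

\begin{theorem}\label{lower}
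There are absolute constants $C$ and $L_0$ such that, if $\beta\in(0,1]$ and $L=\ln(n\beta)\ge L_0$, the schedule in eq.~\eqref{sched} has $|H-(L-7\ln L)|\le C$ and
\[
G(w,\beta,p)\ \ge\ \frac{H}{H+\lambda}-\frac{C}{L^2}\qquad\text{for every }p\in(0,1).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Each bidder multiplies her stake, shifted by a small constant, by a Pareto random variable close to one. The total gain is then at least a sum like the one in the heuristic, with $y_k$ replaced by a norm of the stakes from rank $k$ downward. This holds for every profile of bids, including those with ties. Parts (ii) and (iii) of Lemma~\ref{basic} bound the logarithmic spread of these norms by $H+\lambda+O(1/L)$. The full proof is in Appendix A.
\end{proof}

The idea of bounding revenue by summing the constraints against upward deviations comes from \cite{BBM17,Du,BD}. Deviations to a fixed bid, as in Lemma~\ref{basic}(iii), are standard in the work of Syrgkanis \& Tardos \cite{ST}.

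Notably, the same guarantee holds for nonlinear forfeits. Suppose that losers pay $\ell(b)$, where $\ell$ is continuous and strictly increasing, $\ell(0)=0$ and $\ell(b)\ge\beta b$. Define the stake as $c=(1-w_1)\ell(b)$. For $w_1\le1/2$, the expected payment $qb+(1-q)\ell(b)$ lies between $c$ and $(1+4w_1/\beta)c$. Lemma~\ref{basic} then holds with $\eta=4w_1/\beta$, and the proof of Theorem~\ref{lower} is unchanged. In particular, the exponential forfeit $e^b-1$ of \cite{KU} satisfies the bound with $\beta=1$.

\section{4.~Auctions with Arbitrary Prizes}

We next show that no schedule does asymptotically better. This requires exact equilibria for arbitrary $w$ and $\beta$. If $w$ is constant then everyone bidding zero is an equilibrium and $G=0$, so suppose that it is not. A bidder who outranks each rival independently with probability $z$ has expected prize
\[
P(z)=\sum_{k=1}^n w_k\binom{n-1}{k-1}(1-z)^{k-1}z^{n-k}.
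\]
This function increases strictly from $w_n$ to $w_1$, and $n\int_0^1P(z)\,\dd z=1$. Put
\[
\sigma=h(w_1),\qquad \tau=h(1/n)/h(w_1)\le1 .
\]
Let $g$ be a continuous, concave, nondecreasing function on $[0,\infty)$ with $g(0)=w_n$, whose right derivative satisfies $0<g'(0)\le\sigma(1-p)/p$. Define a bid $\alpha(z)\in[0,1)$ by
\begin{equation}\label{bid}
P(z)-h(P(z))\,\alpha(z)=g(\alpha(z)).
\end{equation}
This says that $P(z)=(g(\alpha)+\beta\alpha)/(1-(1-\beta)\alpha)$. The right side is continuous and strictly increasing in $\alpha\in[0,1)$, starts at $w_n$, and eventually exceeds one. Hence $\alpha$ is well defined, continuous and strictly increasing, with $\alpha(0)=0$. Now set
\[
\mu(z)=\frac{g'(\alpha(z))}{\sigma},\qquad A=\frac{p}{1+(1-\beta)\int_0^1\mu\alpha\,\dd z},
\]
and consider the information structure with three kinds of state.
\begin{enumerate}
\item With probability $A$, the value is $1$ and the signals are independent and uniform on $[0,1]$.
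\item With probability $A\mu(z)\,\dd z$, all bidders receive the same signal $z\in[0,1]$. The value is then $1$ with probability $(1-\beta)\alpha(z)$, and $0$ otherwise.
\item With the remaining probability, the value is $0$ and all bidders are told so.
\end{enumerate}
The remaining probability is nonnegative, since $A\le p$ and $\mu\le(1-p)/p$. The choice of $A$ gives $E[V]=p$. In states of the second kind, the expected value equals the extra payment due on winning, so a bidder gains nothing from breaking the tie.

\begin{lemma}\label{equil}
Bidding $\alpha(z)$ after signal $z$, and zero in states of the third kind, is an equilibrium. Consequently,
\begin{equation}\label{rent}
1-G(w,\beta,p)\ \ge\ n\int_0^1\big[g(\alpha(z))-\tau\,\alpha(z)\,g'(\alpha(z))\big]\,\dd z .
\end{equation}
\end{lemma}

\begin{proof}
A zero bid is optimal when the value is known to be zero. A bidder with signal $z$ assigns odds $1:\mu(z)$ to the first two kinds of state. Write $\alpha=\alpha(z)$, and suppose she bids $b$.

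In the first kind of state her payoff is $g(b)$ if $b\le\alpha(1)$, by eq.~\eqref{bid}, and is at most $g(\alpha(1))\le g(b)$ otherwise. In the second kind, if she obtains the prize $q$, her payoff is
\[
q(1-\beta)\alpha-h(q)b=-\beta\alpha-h(q)(b-\alpha)\le-\beta\alpha-\sigma(b-\alpha).
\]
The inequality holds because $h(q)=\sigma$ if $b>\alpha$, and $h(q)\le\sigma$ always. Weighting by the odds, her payoff is at most $g(b)-g'(\alpha)(b-\alpha)-\beta\mu\alpha$. By concavity this is at most $g(\alpha)-\beta\mu\alpha$, which she attains at $b=\alpha$.

The bidders' total payoff is $p-R=AU$, where $U=n\int_0^1[g(\alpha)-\beta\mu\alpha]\,\dd z$. Since $g(\alpha)\le P$, we have $U\le1$. Therefore
\[
1-\frac Rp=\frac{U}{1+(1-\beta)\int\mu\alpha\,\dd z}\ \ge\ U-(1-\beta)\int_0^1\mu\alpha\,\dd z
= n\int_0^1\big[g(\alpha)-h(1/n)\mu\alpha\big]\,\dd z ,
\]
which is the right side of eq.~\eqref{rent}.
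\end{proof}

\begin{theorem}\label{upper}
For every $n\ge2$, $\beta\in[0,1]$, $p\in(0,1)$, prize schedule $w$ and $\delta\in(0,1/2]$,
\[
1-G(w,\beta,p)\ \ge\ \frac{(1-\delta)\,\lambda}{\lambda+\ln\big((1+n\beta)/\delta^2\big)} .
\]
\end{theorem}

\begin{proof}[Proof sketch]
If the first prize is much larger than $\beta+1/n$, then $\tau$ is small, and a linear $g$ leaves the bidders almost the share $1-p$. Otherwise, the prizes that matter lie between about $1/n$ and about $\beta+1/n$. Over this range we let the bidders' optimism grow as a power of their expected prize, which gives the stated rent. The full proof is in Appendix B.
\end{proof}

The two bounds match, and this is our main result.

\begin{theorem}\label{main}
For $\beta\in(0,1]$, $p\in(0,1)$ and $L=\ln(n\beta)$ larger than an absolute constant,
\[
1-G^*(n,\beta,p)=\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big)\frac{\ln(1/p)}{\ln(n\beta/p)}+O\Big(\frac1{L^2}\Big),
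\]
with absolute implied constants. The guarantee of the schedule in eq.~\eqref{sched} satisfies the same estimate. For fixed $p$ and any sequence of pairs $(n,\beta)$ with $\beta\in[0,1]$, we have $G^*\to1$ if and only if $n\beta\to\infty$.
\end{theorem}

\begin{proof}
The estimate follows from Theorem~\ref{lower} and from Theorem~\ref{upper} with $\delta=1/L$. It shows that $G^*\to1$ when $n\beta\to\infty$. If $n\beta$ is bounded along a subsequence, then Theorem~\ref{upper} with $\delta=1/2$ keeps $G^*$ away from one along it.
\end{proof}

Economically, the forfeit and the number of bidders are substitutes, since to leading order only their product matters. At $\beta=0$, every schedule has an equilibrium that leaves the bidders at least the share $\lambda/(2\lambda+3)$, however many of them there are. Moreover, the equilibria of Lemma~\ref{equil} use only the values $0$ and $1$. A seller who knew that $V$ had this distribution, and knew $p$, could therefore do no better to leading order than one who simply uses eq.~\eqref{sched}.

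\section{5.~Auctions with Convex Prizes}

In many contests the prizes are given rather than designed, and one would like to know whether they dissipate the rent. Call a schedule \emph{convex} if $d_1\ge d_2\ge\dots\ge d_{n-1}$, so that the gaps between prizes shrink down the ranking. Define
\[
\kappa=\max_k\, k\,w_k .
\]
This is the largest total share that a group of bidders at the top of the ranking receives when each is credited only with the smallest prize in the group.

\begin{theorem}\label{convex}
Fix $p\in(0,1)$, and consider any sequence of auctions $(n,\beta,w)$ with $\beta\in[0,1]$ and convex prize schedules. Then $G(w,\beta,p)\to1$ if and only if
\[
\kappa\to0\qquad\text{and}\qquad w_1/\beta\to0,
\]
where $w_1/0=\infty$. Both conditions are necessary even without convexity.
\end{theorem}

\begin{proof}[Proof sketch]
Necessity follows from Lemma~\ref{equil}. For sufficiency, a small $\kappa$ forces the stakes to spread over many orders of magnitude. Convexity implies that if the bids from one play of the auction were entered one at a time into a second, identically distributed play, they would win total prizes of nearly one or more on average. A regularity argument shows that, on average, bidders can obtain the same return per unit staked by moving to much higher stakes. Since these moves are unprofitable, total stakes must be nearly $p$. The full proof is in Appendix C.
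\end{proof}

The first condition prevents a group of well-informed bidders from collecting large rents at the top. The second requires the forfeit to dominate the expected payment at every rank. As an explicit example, fix $\beta>0$ and $a\ge0$, take $w_k\propto k^{-a}$, and let $n\to\infty$. If $a<1$ then $nw_n\ge1-a$, and if $a>1$ then $w_1$ stays bounded away from zero. If $a=1$ then $\kappa=w_1\le1/\ln n$. Thus the harmonic schedule is the only fixed power law that guarantees full dissipation in the limit.

\section{6.~Concluding Remarks}

We have determined asymptotically how much revenue ranked prizes and fractional forfeits can guarantee for a bounded common value. The full surplus can be approached exactly when $n\beta\to\infty$, and nearly harmonic prizes approach it at the best possible rate. A single prize, although optimal in the independent model of \cite{MS}, never guarantees full dissipation, whatever the fraction $\beta$.

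The convergence is slow, and we have not tried to optimize the lower-order terms. By Theorem~\ref{upper}, the logarithmic rate is unavoidable for these auctions. The faster rate of \cite{BD} therefore requires rules outside this class.

Several questions remain. We do not know whether convexity can be removed from Theorem~\ref{convex}. Our upper bounds cover the forfeit fractions $h(w_k)$, and it would be interesting to let these fractions be chosen independently of the prizes. One could also seek the leading constant when the seller knows a value distribution other than the two-point one, or allow the bidders' values to differ.

\appendix

\section{Appendix A: Proof of Theorem 1}

All implied constants are absolute, and $L$ is large.

\emph{The schedule.} We have $\ln(M/K)=L-7\ln L+O(1)$, so $K<M$. Also $\sum_{i>M}f(i)=1$ and $\sum_{i>n}f(i)=(1+1/M)^{M-n}\le2^{1-L^3}$. It follows that
\begin{equation}\label{H}
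H=\ln(M/K)+1+O(L^{-4}),\qquad w_1=\frac1{HK},\qquad w_1\le\eta=O(L^{-5}).
\end{equation}
Let $w_*=1/(HM)$ and $\pi_j=\min\{1,w_j/w_*\}$, with $\pi_j=1$ for $j\le0$. Note that $\pi_1=1$. The difference $1/f(i+1)-1/f(i)$ equals $1$ for $i\le M$ and $1/(Mf(i))$ for $i\ge M$. Hence
\begin{equation}\label{pi}
d_j\pi_j=Hw_jw_{j+1}\quad(1\le j<n),\qquad \pi_j\le(1+1/M)\pi_{j+1}\quad(j<n).
\end{equation}

\emph{The deviation.} Fix an information structure and an equilibrium. Put $\gamma=L^2$, $a=p/(nL^2)$ and $x_k=y_k+a$. Let $Z$ be an independent random variable with $\Pr(Z>z)=z^{-\gamma}$ for $z\ge1$, so that $E[Z]=1+1/(\gamma-1)$. Consider for each bidder the unilateral deviation $c_i'=Z(c_i+a)-a$.

The bidder of rank $k$ never falls in rank. For $j<k$ she reaches rank $j$ or better whenever $Zx_k>x_j$, which has probability $(x_k/x_j)^\gamma$. Averaged over $Z$ and summed over the bidders, the gain in prizes is therefore at least
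\[
\Gamma=\sum_{j<n}d_j\sum_{k>j}(x_k/x_j)^\gamma .
\]
Lemma~\ref{basic}(i) gives $pE_Q\Gamma\le\eta S+(1+\eta)(S+na)/(\gamma-1)$. Since $S\le p$, we obtain
\begin{equation}\label{obey}
\gamma E_Q\Gamma\le S/p+O(L^{-2}).
\end{equation}

\emph{The gain.} Define
\[
s_j=\Big(\frac1K\sum_{k\ge j}x_k^\gamma\Big)^{1/\gamma},\qquad u_j=\ln(s_j/s_{j+1})>0\quad(j<n).
\]
The inner sum in $\Gamma$ equals $1/(e^{\gamma u_j}-1)$. For $u>0$ we have $1/(e^u-1)+\frac12=\frac12\coth(u/2)\ge1/u$. Thus $\gamma\Gamma\ge\sum_{j<n}d_j/u_j-\gamma w_1/2$.

Let $n'=n-K+1$. Let $J\in\{1,\dots,n'\}$ be an independent random rank with $\Pr(J>j)=\pi_j$ for $j<n'$, and put
\[
\Delta=\sum_{1\le j<n'}\pi_ju_j=E_J\ln(s_1/s_J).
\]
By the Cauchy--Schwarz inequality and eq.~\eqref{pi},
\[
\sum_{1\le j<n'}\frac{d_j}{u_j}\ \ge\ \frac H\Delta\Big(\sum_{1\le j<n'}\sqrt{w_jw_{j+1}}\Big)^2\ \ge\ \frac H\Delta\,(w_2+\dots+w_{n'})^2=\frac H\Delta\,\big(1-O(L^{-4})\big).
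\]
Combining this with eq.~\eqref{obey} and Jensen's inequality gives
\begin{equation}\label{spread}
\frac Sp\ \ge\ \frac{H\,(1-O(L^{-4}))}{E_Q\Delta}-O(L^{-2}).
\end{equation}
It remains to bound $E_Q\Delta$.

\emph{The top stakes.} Bernoulli's inequality gives $f(i)\le1/i$ for all $i$. Hence $\sum_kw_k^\gamma\le w_1^\gamma(1+K/(\gamma-1))\le Kw_1^\gamma$. By Minkowski's inequality and Lemma~\ref{basic}(ii),
\[
(E_Qs_1^\gamma)^{1/\gamma}\le w_1+a(n/K)^{1/\gamma}\le w_1+an/K\le w_1(1+H/L^2).
\]
By Jensen's inequality,
\begin{equation}\label{top}
E_Q\ln s_1\le\ln w_1+O(1/L).
\end{equation}

\emph{The bottom stakes.} Let $\xi=x_{J+K-1}$, so that $s_J\ge\xi\ge a$. Fix $t>0$ and a profile of stakes. If no stake is below $t$, then $\xi<t$ is impossible. Otherwise let $k$ be the first rank with $y_k<t$, so that $\varphi(t)=w_k$. The event $\xi<t$ requires $J>k-K$. By eq.~\eqref{pi}, its probability is at most
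\[
\pi_{k-K}\le e^{K/M}\pi_k\le e^{K/M}\varphi(t)/w_* .
\]
Averaging over the profile under $Q$ and using Lemma~\ref{basic}(iii), we find
\[
\Pr(\xi<t)\le\frac tB+\epsilon,\qquad B=\frac{p\,w_*e^{-K/M}}{1+\eta},\qquad \epsilon=\frac{e^{K/M}}{nw_*}=O(L^{-2}).
\]
The ratio $B/a$ is of order $L^4$. Since $\xi\ge a$,
\[
E_QE_J\ln(B/\xi)\le\int_a^B\Pr(\xi<t)\,\frac{\dd t}t\le1+\epsilon\ln(B/a)=1+O(1/L).
\]
Therefore $E_QE_J\ln s_J\ge\ln(pw_*)-1-O(1/L)$.

Together with eqs.~\eqref{H} and \eqref{top}, and $w_1/w_*=M/K$, this gives
\[
E_Q\Delta\le\ln(M/K)+1+\lambda+O(1/L)=H+\lambda+O(1/L).
\]
Substituting in eq.~\eqref{spread} and using $R\ge S$ proves the theorem. \qed

\section{Appendix B: Proof of Theorem 2}

We first record three consequences of Lemma~\ref{equil}. The second is used in Appendix C.

\begin{lemma}\label{three}
For every auction, every $p\in(0,1)$ and every $\delta\in(0,1)$, the loss $1-G(w,\beta,p)$ is at least each of
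\[
\text{(a)}\ \ (1-p)(1-\tau),\qquad \text{(b)}\ \ \frac{(1-p)\kappa}{4},\qquad \text{(c)}\ \ \frac{(1-\delta)\lambda}{\lambda+\ln(nw_1/\delta)} .
\]
\end{lemma}

\begin{proof}
If $w$ is constant then $G=0$ and the claims are immediate, so assume that it is not.

For (a), take $g(b)=w_n+\sigma b(1-p)/p$. By eq.~\eqref{bid}, $P\le g(\alpha)+\sigma\alpha\le g(\alpha)/(1-p)$. Also $\alpha g'(\alpha)\le g(\alpha)$. The integrand in eq.~\eqref{rent} is thus at least $(1-\tau)(1-p)P$, which gives (a).

For the other parts, let $\theta:[0,\infty)\to[p,1]$ be nondecreasing and right-continuous, with $\theta(0)=p$. Define
\[
\Theta(q)=\int_0^q\theta(t)\,\dd t,\qquad D(q)=q-\frac{\Theta(q)}{\theta(q)}=\int_0^q\Big(1-\frac{\theta(t)}{\theta(q)}\Big)\dd t .
\]
The last expression shows that $D$ is nonnegative and nondecreasing. Take $g(b)=w_n+\Theta^{-1}(\sigma b)-\sigma b$. With $q=\Theta^{-1}(\sigma b)$, its right derivative is $\sigma(1/\theta(q)-1)$. Hence $g$ meets the requirements of Section 4, and $g(b)-bg'(b)=w_n+D(q)$. At $b=\alpha(z)$ we have $P(z)\le g(b)+\sigma b=w_n+q$. Since $\tau\le1$, eq.~\eqref{rent} gives
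\begin{equation}\label{D}
1-G\ \ge\ n\int_0^1\big[w_n+D(P(z)-w_n)\big]\,\dd z .
\end{equation}

For (b), fix $k$, and put $u=k/(2n)$ and $q_0=P(1-u)-w_n>0$. Let $\theta=p$ on $[0,q_0)$ and $\theta=1$ afterward. Then $D(q)=(1-p)q_0$ for $q\ge q_0$, so $1-G\ge(1-p)\,nu\,P(1-u)$. By Markov's inequality, a binomial variable with parameters $n-1$ and $u$ is less than $k$ with probability at least $1/2$. Hence $P(1-u)\ge w_k/2$ and $1-G\ge(1-p)kw_k/4$.

For (c), put $q_0=\delta/n$ and $s=\lambda/\ln(w_1/q_0)$. Let $\theta(q)=(q/w_1)^s$ on $[q_0,w_1]$, with $\theta=p$ below this interval and $\theta=1$ above it. On the interval,
\[
\Theta(q)=\frac{q\,\theta(q)+s\,p\,q_0}{1+s},\qquad\text{so}\qquad D(q)\ge\frac{s}{1+s}\,(q-q_0).
\]
The last inequality also holds for $q<q_0$. By eq.~\eqref{D},
\[
1-G\ge nw_n+\frac s{1+s}(1-nw_n-\delta)\ge\frac{s}{1+s}(1-\delta),
\]
which is (c).
\end{proof}

To prove Theorem~\ref{upper}, suppose first that $\tau\le\delta$. Then (a) gives $1-G\ge(1-\delta)(1-p)$. This is enough, because $1-p=1-e^{-\lambda}\ge\lambda/(\lambda+1)$ and $\ln((1+n\beta)/\delta^2)\ge\ln4>1$. If instead $\tau>\delta$, then
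\[
nw_1\le nh(w_1)<nh(1/n)/\delta\le(1+n\beta)/\delta,
\]
and the theorem follows from (c). \qed

\section{Appendix C: Proof of Theorem 4}

\emph{Necessity.} Suppose that $G\to1$. Lemma~\ref{three} gives $\kappa\to0$ and $\tau\to1$. Since
\[
1=\sum_kw_k\le\int_0^n\min\{w_1,\kappa/t\}\,\dd t=\kappa\big(1+\ln(nw_1/\kappa)\big),
\]
we have $nw_1\to\infty$. Now $1-\tau=(1-\beta)(w_1-1/n)/h(w_1)$, so $(1-\beta)w_1/h(w_1)\to0$. Equivalently, $(1-\beta)w_1/\beta\to0$. Adding $w_1\le\kappa\to0$ gives $w_1/\beta\to0$. Convexity was not used.

For sufficiency we need the following lemma. Its proof is an energy increment argument of the kind introduced by Szemer\'edi \cite{Sz}.

\begin{lemma}\label{reg}
For each $\epsilon\in(0,1)$ there is a number $N(\epsilon)$ with the following property. Let $I\subset\mathbb Z$ be finite, let $\nu_i\ge0$ $(i\in I)$ have sum $\nu$, and let $F_i,Y_i$ be random variables with values in $[0,1]$. Then there are a finite measurable partition $\mathcal G$ and a map $\rho:I\to I$, taking at most $N(\epsilon)$ values and satisfying $\rho(i)\ge i$, such that
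\[
\sum_i\nu_iE[F_iY_{\rho(i)}]\ \ge\ \sum_i\nu_iE\big[F_i\,E(Y_i\mid\mathcal G)\big]-3\epsilon\nu .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_0$ be trivial, and write $E_r$ for conditional expectation given $\mathcal G_r$. Call $i$ and $j$ equivalent at stage $r$ if $\lfloor E_rY_i/\epsilon\rfloor=\lfloor E_rY_j/\epsilon\rfloor$ almost surely. There are at most $(1+1/\epsilon)^{|\mathcal G_r|}$ classes. Let $\rho_r(i)$ be the largest index in the class of $i$. Obtain $\mathcal G_{r+1}$ by refining $\mathcal G_r$ according to the values of $\lfloor Y_j/\epsilon\rfloor$, for all $j$ in the range of $\rho_r$. The sizes of these partitions and ranges are bounded in terms of $r$ and $\epsilon$.

The sum $\sum_i\nu_i\|E_rF_i\|_2^2$ is nondecreasing in $r$ and lies in $[0,\nu]$. For some $r\le\epsilon^{-2}$, its increment $\sum_i\nu_i\zeta_i^2$ is therefore at most $\epsilon^2\nu$, where $\zeta_i=\|E_{r+1}F_i-E_rF_i\|_2$. By Cauchy--Schwarz, $\sum_i\nu_i\zeta_i\le\epsilon\nu$. For $j=\rho_r(i)$ we have $|Y_j-E_{r+1}Y_j|\le\epsilon$ and $|E_rY_j-E_rY_i|\le\epsilon$. Hence
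\[
E[F_iY_j]\ge E[(E_{r+1}F_i)Y_j]-\epsilon\ge E[(E_rF_i)Y_j]-\epsilon-\zeta_i\ge E[F_i\,E_rY_i]-2\epsilon-\zeta_i .
\]
Summing with weights $\nu_i$ proves the claim for $\mathcal G=\mathcal G_r$ and $\rho=\rho_r$.
\end{proof}

\emph{Sufficiency.} Suppose that the schedules are convex, $\kappa\to0$ and $\eta\to0$. We may assume that $\eta\le1$. Choose any information structure and equilibrium for each auction, and fix $\delta\in(0,1/2)$. Terms $o(1)$ below tend to zero for fixed $\delta$ and $p$.

\emph{Step 1: Most stakes are comparable to their prizes.} If $y_k<\delta w_k$ then $\varphi(\delta w_k)\ge w_k$. Lemma~\ref{basic}(iii) therefore gives $w_kQ(y_k<\delta w_k)\le2\delta w_k/p+\min\{w_k,1/n\}$. Since $w_k\le\kappa/k$, the minima sum to at most $\kappa(1+\ln(1/\kappa))=o(1)$.

Next, Lemma~\ref{basic}(ii) gives $\int_0^\infty\sum_kw_kQ(y_k>Tw_k)\,\dd T\le E_Q\sum_ky_k\le1$. With $T_0=e^{2/\delta^2}/\delta$, there is thus some $T\in[1/\delta,T_0]$ for which $T\sum_kw_kQ(y_k>Tw_k)\le\delta^2$. Otherwise the integral would be at least $2$.

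Call rank $k$ \emph{regular} if $w_k>0$ and $\delta w_k\le y_k\le Tw_k$. Let $\hat y_k$ be the point of $[\delta w_k,Tw_k]$ nearest to $y_k$. The sequence $\hat y_k$ is nonincreasing, and the two estimates above give
\begin{equation}\label{irr}
E_Q\sum_{k\ \text{not regular}}\hat y_k/\delta\ \le\ 2\delta/p+\delta+o(1).
\end{equation}
Define $\hat\varphi(t)=w_{1+\#\{k:\ \hat y_k>t\}}$. For $0\le t<t'$ we claim that
\begin{equation}\label{clip}
\hat\varphi(t)\le t/\delta+w_n,\qquad \hat\varphi(t)\le\min\{\varphi(t'),t/\delta\}+\delta t+w_n .
\end{equation}
Indeed, let $j=1+\#\{k:\hat y_k>t\}$. If $j=n+1$ then $\hat\varphi(t)=w_n$. Otherwise $\hat y_j\le t$, so $w_j\le t/\delta$. In addition, either $y_j\le t$, in which case $w_j\le\varphi(t')$, or $Tw_j\le t$, in which case $w_j\le\delta t$.

\emph{Step 2: Comparing two plays.} Let primes now denote a second outcome of the auction. Then
\begin{equation}\label{two}
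\sum_k\hat\varphi'(\hat y_k)+\sum_k\hat\varphi(\hat y_k')\ \ge\ 2-w_1 .
\end{equation}
This is a discrete analogue of the monotonicity condition of Lasry \& Lions \cite{LL}. To prove it, write the left side as
\[
2nw_1-\sum_{j,k}\big(d_j\one_{\hat y_j'>\hat y_k}+d_k\one_{\hat y_k>\hat y_j'}\big).
\]
By convexity and $d_n=0$, each summand is at most $d_{\min\{j,k\}}$. The sum of these bounds is $\sum_j(2(n-j)+1)d_j=2(nw_1-1)+w_1-w_n$, which gives eq.~\eqref{two}.

\emph{Step 3: Grouping the stakes.} For $i\in\mathbb Z$ let $t_i=(1+\delta)^i$, and call $[t_{i-1},t_i)$ bin $i$. Let $n_i$ be the number of ranks $k$ with $t_i/(2T)\le w_k\le t_i/\delta$. Every regular rank whose stake is in bin $i$ is among these. On the finite set $I=\{i:n_i>0\}$, define
\[
\nu_i=\frac{n_it_i}\delta,\qquad F_i=\frac{\#\{\text{regular ranks with stake in bin }i\}}{n_i},\qquad Y_i=\min\Big\{\frac{\delta\varphi(t_i)}{t_i},1\Big\}.
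\]
At most $2T\kappa/t_i$ prizes are as large as $t_i/(2T)$. Also, for each $k$, the numbers $t_i\le2Tw_k$ sum to at most $4Tw_k/\delta$. Hence
\begin{equation}\label{nu}
\max_i\nu_i\le2T_0\kappa/\delta=o(1),\qquad \sum_i\nu_i\le4T_0/\delta^2 .
\end{equation}
Apply eq.~\eqref{clip} to the second outcome, using the second bound at the regular ranks of the first outcome and the first bound at its other ranks. Since $nw_n\le\kappa$,
\[
\sum_k\hat\varphi'(\hat y_k)\le\sum_i\nu_iF_iY_i'+\delta\sum_ky_k+\sum_{k\ \text{not regular}}\hat y_k/\delta+\kappa .
\]
Let $\mathcal G$ be any finite partition. Draw a cell according to $Q$, and then draw the two outcomes independently from $Q$ conditioned on that cell. The pair is exchangeable, so by eq.~\eqref{two} the left side has expectation at least $1-w_1/2$. Using eq.~\eqref{irr} and $E_Q\sum_k y_k\le1$, we obtain
\[
\sum_i\nu_iE_Q\big[F_i\,E_Q(Y_i\mid\mathcal G)\big]\ge1-4\delta/p-o(1),
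\]
uniformly in $\mathcal G$. Now apply Lemma~\ref{reg} under $Q$ with $\epsilon=\delta^3/(12T_0)$. It gives a map $\rho$ with $\rho(i)\ge i$, whose number of values is bounded in terms of $\delta$, such that
\begin{equation}\label{ret}
\sum_i\nu_iE_Q[F_iY_{\rho(i)}]\ge1-5\delta/p-o(1).
\end{equation}

\emph{Step 4: The deviation.} Let $m_i$ be the number of bidders with stakes in bin $i$, and let $v_i$ be the sum of their prizes. Apply Lemma~\ref{basic}(i) to the deviation from bin $i$ to the stake $t_{\rho(i)}$, and sum over the bidders. This gives
\[
p\,E_Q\big[m_i\varphi(t_{\rho(i)})-v_i\big]\le(1+\eta)\,t_{\rho(i)}E[m_i].
\]
Since $\nu_iF_iY_{\rho(i)}\le m_it_i\varphi(t_{\rho(i)})/t_{\rho(i)}$, it follows that
\[
\nu_iE_Q[F_iY_{\rho(i)}]\le\frac{1+\eta}p\,t_iE[m_i]+\frac{t_i}{t_{\rho(i)}}E_Q[v_i].
\]
Summed over the indices with $t_i\le\delta t_{\rho(i)}$, the right side is at most $(1+\eta)(1+\delta)S/p+\delta$. Every other index lies within $\log_{1+\delta}(1/\delta)$ of a value of $\rho$. The number of such indices is bounded in terms of $\delta$, so by eq.~\eqref{nu} they contribute $o(1)$ to eq.~\eqref{ret}. Therefore
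\[
(1+\eta)(1+\delta)\,S/p\ \ge\ 1-6\delta/p-o(1).
\]
Since $R\ge S$, and both $\delta$ and the equilibria were arbitrary, $G\to1$. \qed

\end{document}
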